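# Parallel Hardness of Metric Learning, Matrix Covering and $\ell_p$ Regression under Quasi-polynomial Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric learning model DML-eig of Ying and Li (2012) bounds the $\ell_2$ norm of the distances between similar pairs. It amounts to minimizing a largest eigenvalue, and it can be approximated within any constant factor in polylogarithmic parallel time. We show that the exponent 2 is exceptional. Fix a rational $p\ge1$ other than 2, or $p=\infty$, and fix $0<\varepsilon<1$. Unless every problem in P can be solved in polylogarithmic space, no deterministic algorithm running in polylogarithmic parallel time approximates the $\ell_p$ version of the model within a factor $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the input size. The same holds for $\ell_p$ regression, and for maximizing the smallest eigenvalue of a convex combination of rank-one positive semi-definite matrices. Under this assumption, which follows from $\mathrm{EXP}\ne\mathrm{PSPACE}$, the width-independent parallel algorithms for positive linear programs therefore do not extend to mixed packing-covering semi-definite programs. The proof is a reduction of quasi-polynomial size. It encodes a computation by random tensor-train fingerprints and remains sound against signed solutions of large norm.

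**Keywords:** metric learning, eigenvalue optimization, positive semi-definite programming, $\ell_p$ regression, parallel complexity, hardness of approximation

## 1. Introduction

Many methods for learning a Mahalanobis metric solve a semi-definite program (SDP), and much of the work on the subject looks for models that avoid the cost of a general SDP solver. Ying and Li (2012), building on Xing et al. (2002), proposed one such model, *DML-eig*. It maximizes the smallest distance between dissimilar points subject to a bound on the sum of squared distances between similar points. A change of variables turns this into the minimization of the largest eigenvalue of a convex combination of rank-one matrices. DML-eig is thus a positive SDP in the sense of Jain and Yao (2011), and it can be solved to constant relative accuracy in polylogarithmically many parallel steps, however badly the data are scaled.

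The change of variables works because the similar pairs enter through a sum of squares. One may prefer to bound every similar pair, as in Davis et al. (2007), or to use some other norm of their distances. It is natural to ask whether these models can be solved equally fast.

This question contains two others. Bounding every similar pair leads to an SDP with a matrix covering constraint. Mixed packing-covering *linear* programs have fast parallel approximation algorithms (Young, 2001), and the extension to SDPs has been pursued since the work of Jain and Yao (2012) and Peng et al. (2012). With only one dissimilar pair, the model becomes $\ell_p$ regression. The known iterative methods for that problem need polynomially many successive least-squares solves in the worst case when $p\neq2$.

We answer all three questions negatively, assuming that some problem in P needs more than polylogarithmic space. Firstly, for each fixed rational $p\ge1$ with $p\ne2$, and for $p=\infty$, the $\ell_p$ version of DML-eig cannot be approximated deterministically in polylogarithmic parallel time, even within a factor $2^{(\log N)^{1-\varepsilon}}$. Secondly, the same is true of $\ell_p$ regression, so least squares is the only parallelizable case among these exponents. Thirdly, the same is true of maximizing the smallest eigenvalue over a simplex, and hence of mixed packing-covering SDPs. The algorithm may read the whole input, and no oracle model is involved. Our reduction has quasi-polynomial size, so we do not obtain these conclusions from the weaker assumption $\mathrm P\ne\mathrm{NC}$.

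Section 2 states the main theorem and relates the three problems to a minimum-norm problem. Section 3 gives the reduction and proves the theorem. Section 4 discusses earlier work, and Section 5 concludes.

## 2. Metric Learning Models and Equivalent Formulations

We write $\mathbb S^d_+$ for the cone of positive semi-definite $d\times d$ matrices, $\triangle$ for a probability simplex, and $e_i$ for a standard basis vector. Logarithms are to base 2. For $M\in\mathbb S^d_+$ let $d_M(x,x')^2=(x-x')^\top M(x-x')$. Given data points $x_i\in\mathbb Q^d$, a set $\mathcal S$ of similar pairs and a set $\mathcal D$ of dissimilar pairs, the model **DML($p$)** is

$$\begin{array}{ll}\max_{M\in\mathbb S^d_+}&\min_{(i,j)\in\mathcal D}d_M^2(x_i,x_j)\\ \text{s.t.}&\big\|\big(d_M(x_i,x_j)\big)_{(i,j)\in\mathcal S}\big\|_p\le1.\end{array}\tag{1}$$

DML(2) is DML-eig, and DML($\infty$) bounds each similar pair separately. The regression problem **REG($p$)**, for a matrix $G$ and a vector $g$, is

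$$\min_\mu\|G\mu-g\|_p.\tag{2}$$

The matrix covering problem **COV**, for vectors $z_i$, is

$$\max_{u\in\triangle}\lambda_{\min}\Big(\sum_iu_iz_iz_i^\top\Big).\tag{3}$$

Its *width* is $\max_i\|z_i\|_2^2$ divided by its optimal value. Exchanging maximum and minimum in both places in (3) gives the eigenvalue form of DML-eig (Ying and Li, 2012, Theorem 1). A mixed packing-covering SDP asks for $u\ge0$ with $\sum_iu_iP_i\preceq I$ and $\sum_iu_iC_i\succeq\lambda I$, where all $P_i,C_i\succeq0$ and $\lambda$ is as large as possible. Taking every $P_i$ to be the scalar 1 shows that COV is a special case.

Let $N$ denote the bit length of the input, and let polyL be the class of problems decidable in space $(\log N)^{O(1)}$. A *fast parallel algorithm* is a family of bounded fan-in Boolean circuits of depth $(\log N)^{O(1)}$ that can be constructed in space $(\log N)^{O(1)}$. This includes NC algorithms and also allows quasi-polynomially many processors. Such algorithms decide exactly the problems in polyL (Borodin, 1977). By padding, $\mathrm P\subseteq\mathrm{polyL}$ implies $\mathrm{EXP}=\mathrm{PSPACE}$.

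An algorithm *approximates a problem within a factor $c$* if it outputs a number between $1/c$ and $c$ times the optimal value. Our main result is the following.

**Theorem 1** *Fix $0<\varepsilon<1$. Let $p$ be either $\infty$ or a fixed rational number with $p\geq 1$ and $p\ne2$. If a fast parallel algorithm approximates any one of DML($p$), REG($p$) and COV within a factor $2^{(\log N)^{1-\varepsilon}}$, then $\mathrm P\subseteq\mathrm{polyL}$.*

*This holds even for integer inputs with entries of magnitude $N^{O(1)}$, with a single dissimilar pair in DML($p$), a matrix $G$ of condition number $N^{O(1)}$ in REG($p$), and width $N^{O(1)}$ in COV.*

The case $p=2$ must be excluded. Least squares with full column rank is in NC (Csanky, 1976). Moreover, Jain and Yao (2011) approximate

$$\min\{\langle C,M\rangle:\langle A_i,M\rangle\ge1\ \text{for all }i,\ M\succeq0\},\qquad C,A_i\succeq0,$$

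within $1+\delta$ in parallel time $(\delta^{-1}\log N)^{O(1)}$ on polynomially many processors. The value of DML-eig is the reciprocal of such a minimum.

### 2.1 Regression as Metric Learning

One dissimilar pair is enough to express regression.

**Lemma 2** *Let $p\in[1,\infty]$ and suppose that (2) has value $\rho>0$. Take as data the origin, the rows of $[G,-g]$, and the last standard basis vector $e$. Declare the origin similar to each row and dissimilar to $e$. Then (1) has value $\rho^{-2}$.*

**Proof** Let $M$ be feasible with $e^\top Me>0$, and put $w=Me/\sqrt{e^\top Me}$. The Cauchy–Schwarz inequality gives $(s^\top w)^2\le s^\top Ms$ for every $s$, with equality at $s=e$. Hence $ww^\top$ is feasible and has the same objective value as $M$. Writing $w=(\mu,\theta)$, the value of (1) is therefore

$$\max\{\theta^2:\|G\mu-\theta g\|_p\le1\},$$

which equals $\rho^{-2}$ by homogeneity. ■

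In particular, our hard instances of (1) are equivalent to convex problems even for $p<2$, where the constraint in (1) is not convex in $M$.

### 2.2 Minimum-norm Problems as Regression and Eigenvalue Optimization

Let $A\in\{0,\pm1\}^{r\times k}$, let $b\in\{0,1\}^r$ have $b_1=1$, and let $\Lambda$ be a positive integer. Put $H=[\Lambda A,\ I_r]$ and

$$\rho_p=\min\{\|w\|_p:Hw=\Lambda b\}=\min_{\mu\in\mathbb R^k}\big\|\big(\mu,\ \Lambda(b-A\mu)\big)\big\|_p>0.\tag{4}$$

**Lemma 3** *Let $1\le p<2$, and let $p^*\in(2,\infty]$ be its conjugate exponent. From $A,b,\Lambda$ one can construct in logarithmic space*

*(a) an instance of REG($p$) with value $\rho_p$;*

*(b) an instance of REG($p^*$) with value $\Lambda/\rho_p$;*

*(c) an instance of COV whose value $\lambda^*$ satisfies $\rho_1^2\le\Lambda^2/\lambda^*\le\rho_1^2+1$.*

*All entries are integers. The entries, the condition numbers in (a) and (b), and the width in (c) are bounded by $(rk\Lambda)^{O(1)}$.*

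**Proof** Part (a) is the last expression in (4). For (b), norm duality gives

$$\rho_p=\max\{\Lambda b^\top\nu:\|H^\top\nu\|_{p^*}\le1\}.\tag{5}$$

Thus $\Lambda/\rho_p=\min\{\|H^\top\nu\|_{p^*}:b^\top\nu=1\}$, and substituting $\nu_1=1-\sum_{j\ge2}b_j\nu_j$ gives a problem of the form (2). In both (a) and (b), some rows of $G$ form an identity matrix. The smallest singular value of $G$ is then at least 1, which bounds the condition number.

For (c), let $h_i$ be the columns of $H$, and let $P$ have columns $\Lambda b,e_2/r,\dots,e_r/r$. Set $z_i=\Lambda P^{-1}h_i$. These vectors are integral, because $\Lambda P^{-1}v$ has first coordinate $v_1$ and $j$-th coordinate $\Lambda r(v_j-b_jv_1)$ for $j\ge2$. The inequality $\sum_iu_iz_iz_i^\top\succeq\lambda I$ is equivalent to

$$\Lambda^2\sum_iu_ih_ih_i^\top\succeq\lambda\Big(\Lambda^2bb^\top+r^{-2}\sum_{j\ge2}e_je_j^\top\Big).\tag{6}$$

Evaluating (6) at a maximizer of (5) with $p=1$ gives $\Lambda^2\ge\lambda^*\rho_1^2$.

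Conversely, let $w$ attain $\rho_1$. For every $\nu$,

$$(\Lambda b^\top\nu)^2=\Big(\sum_iw_ih_i^\top\nu\Big)^2\le\rho_1\sum_i|w_i|(h_i^\top\nu)^2.$$

Give $h_i$ the weight $\rho_1|w_i|$, and give an extra weight $r^{-2}$ to each column of the identity block of $H$. The total weight is at most $\rho_1^2+1$. After normalization, (6) holds with $\lambda=\Lambda^2/(\rho_1^2+1)$. Finally, taking $\mu=0$ in (4) shows that $\rho_1\le\Lambda r$. Hence $\lambda^*\ge1/(r^2+1)$, which bounds the width. ■

The link between $\ell_1$ minimization and experimental design used in (c) goes back to Elfving (1952). It remains to show that (4) is hard to approximate for $1\le p<2$.

## 3. Reduction from Circuit Evaluation

A circuit with $T$ gates is given by indices $0\le a_t,a_t'<t$ for $t=1,\dots,T$. Its values are

$$v_0=0,\qquad v_t=1-v_{a_t}v_{a_t'}.$$

These are NAND gates, and deciding whether $v_T=1$ is P-complete under logarithmic-space reductions (Ladner, 1975).

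We will build a linear system whose unknowns are weights on the possible values of short linear fingerprints of the circuit's memory. If $v_T=1$, the true computation gives a solution of small norm. Conversely, in any solution of moderate norm, the average weight on the *correct* fingerprint value will be almost constant throughout the computation. The equations make this weight 1 at the start and, if $v_T=0$, make it 0 at the end.

In Sections 3.1 and 3.2 we fix $1\le p<2$ and put

$$n=\Big\lceil\frac4{2-p}\Big\rceil,\qquad m=\lceil\log(T+1)\rceil.$$

Implied constants may depend on $p$. Let $q$ be a prime and let $\mathbb F$ be the field with $q$ elements.

### 3.1 Random Sweeps of Views

Writing the addresses $0,\dots,2^m-1$ in binary identifies $\mathbb F^{2^m}$ with $(\mathbb F^2)^{\otimes m}$. Each $e_a$ is then a tensor product of $m$ standard basis vectors of $\mathbb F^2$. Let $e_{a,\ell}$ be the product of the first $\ell$ of them.

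A *view* is a subspace $V\subseteq\mathbb F^{2^m}$, and $V^*$ is its dual space. A memory state $\sigma\in\mathbb F^{2^m}$ defines, through the dot product, a functional $\sigma|_V\in V^*$. This is its fingerprint on $V$. For views $V\subseteq W$ and a function $\mu:W^*\to\mathbb R$, the *marginal* of $\mu$ on $V$ is

$$(\pi_V\mu)(y)=\sum_{y'\in W^*:\ y'|_V=y}\mu(y'),\qquad y\in V^*.$$

The values of $\mu$ may have either sign, and $\|\mu\|_p$ is taken with respect to counting measure. The next lemma says that a suitable random marginal nearly preserves the weight of any given point.

**Lemma 4** *Let $K\subseteq U$ and $R$ be finite-dimensional spaces over $\mathbb F$ with $\dim(U/K)>n$ and $\dim R\le n+2$. Let $U'$ be a uniformly random hyperplane of $U$ containing $K$, and put $W=U\otimes R$ and $V=U'\otimes R$. Then, for every $\mu:W^*\to\mathbb R$ and every $y\in W^*$,*

$$\mathbb E\,\big|(\pi_V\mu)(y|_V)-\mu(y)\big|\le\frac{\|\mu\|_p}q.$$

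*The same holds with the tensor factors in the opposite order.*

**Proof** The number of admissible hyperplanes is $Q=(q^{\dim(U/K)}-1)/(q-1)\ge q^n$. Let $Z(U')$ be the set of nonzero elements of $W^*$ that vanish on $U'\otimes R$. It has fewer than $q^{n+2}$ elements, and

$$(\pi_V\mu)(y|_V)-\mu(y)=\sum_{z\in Z(U')}\mu(y+z).$$

Two distinct hyperplanes span $U$, so the sets $Z(U')$ are pairwise disjoint. Applying Hölder's inequality on their union bounds the expectation by

$$\frac1Q\big(Qq^{n+2}\big)^{1-1/p}\|\mu\|_p\le q^{((n+2)(p-1)-n)/p}\|\mu\|_p.\tag{7}$$

By the choice of $n$, we have $(n+2)(p-1)-n=2(p-1)-n(2-p)\le-2\le-p$. This proves the lemma. ■

The exponent in (7) is negative for large $n$ exactly when $p<2$. This is where the reduction distinguishes least squares.

We now use steps of this kind to connect a random view that does not depend on the gate to one that reveals the two inputs of gate $t$. The procedure is given in Table 1.

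---

**Subroutine** $\mathrm{Shrink}(U,K)$, for $K\subseteq U$ with $\dim(U/K)\le2n+4$:

- Perform $n+4$ rounds. In each round, if $\dim(U/K)>n$, replace $U$ by a uniformly random hyperplane of $U$ containing $K$. Otherwise leave $U$ unchanged.
- Return $U$, which now satisfies $\dim(U/K)\le n$.

**Right spaces:** set $R_m=\mathbb F$. For $\ell=m,\dots,1$, set $R_{\ell-1}=\mathrm{Shrink}(\mathbb F^2\otimes R_\ell,\{0\})$.

**Left spaces:** set $L_0=\mathbb F$. For $\ell=1,\dots,m$, set $L_\ell=\mathrm{Shrink}(L_{\ell-1}\otimes\mathbb F^2,K_\ell)$, where $K_\ell=\mathrm{span}\{e_{a_t,\ell},e_{a'_t,\ell}\}$.

---

Table 1: Random subspaces for gate $t$

By induction, $1\le\dim R_\ell\le n$ and $1\le\dim L_\ell\le n+2$. With $K_0=\mathbb F$, we also have $K_\ell\subseteq K_{\ell-1}\otimes\mathbb F^2\subseteq L_{\ell-1}\otimes\mathbb F^2$. So every call to Shrink is legitimate.

There are $J=2m(n+4)$ rounds in total. We drive them by a uniformly random seed

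$$\omega\in\Omega=\{1,\dots,Q_0\}^J,\qquad Q_0=\prod_{i=1}^{2n+4}(q^i-1).$$

Each round has its own coordinate of $\omega$. It reduces that coordinate modulo the number of admissible hyperplanes, which divides $Q_0$, and takes the corresponding hyperplane in a fixed enumeration. The right spaces use the same coordinates for every gate.

For $\ell=1,\dots,m$ we have

$$L_{\ell-1}\otimes R_{\ell-1}\ \subseteq\ L_{\ell-1}\otimes\mathbb F^2\otimes R_\ell\ \supseteq\ L_\ell\otimes R_\ell.$$

Refine the first inclusion by listing, in reverse order, the rounds that produced $R_{\ell-1}$. Refine the second by listing the rounds that produced $L_\ell$. Concatenating over $\ell$ gives a sequence of views $V^t_0(\omega),\dots,V^t_J(\omega)$, which we call the *sweep* of gate $t$. It has the following properties.

**(S1)** Every view has dimension between 1 and $2n(n+2)$.

**(S2)** The first view $V^t_0(\omega)=R_0$ does not depend on $t$. The last view $V^t_J(\omega)=L_m$ contains $e_{a_t}$ and $e_{a'_t}$.

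**(S3)** Two consecutive views differ by one round on one side, left or right. Condition on the seed coordinates of the other side and of the earlier rounds of the same side. Then the larger view $W$ is fixed. The smaller view either equals $W$ or has the distribution in Lemma 4.

For (S3), note that the conditioning fixes both tensor factors of $W$ and leaves the round's own coordinate uniform. The factor that the round does not change has dimension at most $n+2$.

### 3.2 The Linear System

The memory after $s$ gates is $\sigma^s=\sum_{t\le s}v_te_t\in\mathbb F^{2^m}$. In particular $\sigma^0=0$. These states appear only in the analysis, and the reduction does not compute them.

For every $t\in\{1,\dots,T\}$, $s\in\{t-1,t\}$, $j\in\{0,\dots,J\}$ and $\omega\in\Omega$, introduce a *block* of real unknowns

$$\mu_{t,s,j,\omega}:V^t_j(\omega)^*\to\mathbb R.$$

We call $s$ the *time* of the block. There are $B=2T(J+1)|\Omega|$ blocks, and $\mu$ denotes the vector of all their entries.

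On the last view $V=V^t_J(\omega)$, gate $t$ acts by the map

$$\phi(y)=y+\big(1-y(e_{a_t})y(e_{a'_t})\big)\,e_t|_V,\qquad y\in V^*.$$

Since $a_t,a'_t<t$, this map leaves $y(e_{a_t})$ and $y(e_{a'_t})$ unchanged, so it is a bijection of $V^*$. It sends $\sigma^{t-1}|_V$ to $\sigma^t|_V$.

The system $A\mu=b$ consists of the following equations.

**(C1)** *Consistency.* Whenever two distinct blocks have the same time and their views satisfy $V\subseteq W$, each entry of the block on $V$ equals the corresponding entry of the marginal of the block on $W$. This includes the case $V=W$, and the two blocks may have different gates and seeds.

**(C2)** *Gates.* $\mu_{t,t,J,\omega}(\phi(y))=\mu_{t,t-1,J,\omega}(y)$ for all $t,\omega,y$.

**(C3)** *Start.* $\mu_{1,0,0,\omega}(0)=1$ for all $\omega$.

**(C4)** *Output.* $\mu_{T,T-1,J,\omega}(y)=0$ for all $\omega$ and all $y$ with $y(e_{a_T})y(e_{a'_T})\ne0$.

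We list an equation of type (C3) first. Then $A$ has entries in $\{0,\pm1\}$, $b$ has entries in $\{0,1\}$, and $b_1=1$.

**Theorem 5** *The system has $q^{O(m)}$ rows and columns and can be written down in space $O(m\log q)$. Put $\Gamma=q/(4T(J+1))$.*

*(a) If $v_T=1$, then some $\mu$ satisfies $A\mu=b$ and $\|\mu\|_p=B^{1/p}$.*

*(b) If $v_T=0$, then every real vector $\mu$ satisfies*

$$B^{-1/p}\|\mu\|_p+q\|A\mu-b\|_\infty\ge\Gamma.$$

**Proof** The size and space bounds are checked in Appendix A.

For (a), let each block with time $s$ and view $V$ be the indicator function of the point $\sigma^s|_V$. Then (C1), (C2) and (C3) hold. So does (C4), because $v_{a_T}v_{a'_T}=0$. Each of the $B$ blocks has norm 1.

For (b), let $\eta=\|A\mu-b\|_\infty$ and define

$$\alpha(t,s,j)=\mathbb E_\omega\,\mu_{t,s,j,\omega}\big(\sigma^s|_{V^t_j(\omega)}\big),\qquad\beta(t,s,j)=\mathbb E_\omega\|\mu_{t,s,j,\omega}\|_p.$$

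Thus $\alpha$ is the average weight on the correct fingerprint.

We first bound the change of $\alpha$ along a sweep. Fix $t$ and $s$, and let $j,j'$ be consecutive indices, with $j$ the index of the larger view. Condition as in (S3), so that $W=V^t_j(\omega)$ is fixed. Among the seeds compatible with this conditioning, choose one that minimizes $\|\mu_{t,s,j,\omega}\|_p$, and call the corresponding block $\bar\mu$. For every compatible $\omega$, writing $V=V^t_{j'}(\omega)$, the equations (C1) give

$$\big|\mu_{t,s,j,\omega}(\sigma^s|_W)-\bar\mu(\sigma^s|_W)\big|\le\eta,\qquad\big|\mu_{t,s,j',\omega}(\sigma^s|_V)-(\pi_V\bar\mu)(\sigma^s|_V)\big|\le\eta.$$

Apply Lemma 4 to the fixed function $\bar\mu$ and the fixed point $\sigma^s|_W$. It shows that the conditional expectation of

$$\big|\mu_{t,s,j,\omega}(\sigma^s|_W)-\mu_{t,s,j',\omega}(\sigma^s|_V)\big|$$

is at most $2\eta+\|\bar\mu\|_p/q$. This bound also holds when the round leaves the view unchanged. By the choice of $\bar\mu$, its norm is at most the conditional expectation of $\|\mu_{t,s,j,\omega}\|_p$. Removing the conditioning gives

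$$|\alpha(t,s,j)-\alpha(t,s,j')|\le2\eta+\beta(t,s,j)/q.$$

Each index belongs to at most two consecutive pairs, so

$$|\alpha(t,s,0)-\alpha(t,s,J)|\le2J\eta+\frac2q\sum_{j=0}^J\beta(t,s,j).\tag{8}$$

Next we join the sweeps. For $t<T$, the equations (C2), and then (C1) together with (S2), give

$$|\alpha(t,t-1,J)-\alpha(t,t,J)|\le\eta,\qquad|\alpha(t,t,0)-\alpha(t+1,t,0)|\le\eta.\tag{9}$$

We have $\sigma^0=0$, and $v_{a_T}v_{a'_T}=1$ because $v_T=0$. Hence (C3) and (C4) give

$$|\alpha(1,0,0)-1|\le\eta,\qquad|\alpha(T,T-1,J)|\le\eta.\tag{10}$$

For $t=1,\dots,T-1$, follow the path

$$(t,t-1,0)\to(t,t-1,J)\to(t,t,J)\to(t,t,0)\to(t+1,t,0),$$

and finish with $(T,T-1,0)\to(T,T-1,J)$. Adding (8), (9) and (10) along this path yields

$$1\le(4TJ+2T)\eta+\frac2q\sum_{t,s,j}\beta(t,s,j).$$

The last sum is $2T(J+1)$ times the average norm of a block. By Jensen's inequality, that average is at most $B^{-1/p}\|\mu\|_p$. Consequently

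$$1\le4T(J+1)\Big(\eta+\frac{B^{-1/p}\|\mu\|_p}q\Big),$$

which is (b). ■

### 3.3 Proof of Theorem 1

For DML($p$) and REG($p$), let $p_0=p$ if $p<2$, and let $p_0$ be the conjugate exponent of $p$ if $p>2$. For COV, let $p_0=1$. In every case $1\le p_0<2$.

Put $\kappa=\lceil2/\varepsilon\rceil$. Given a circuit, find a prime $q\in[2^{m^\kappa},2^{m^\kappa+1}]$ by trial division, which takes space $O(m^\kappa)$. Construct the system of Theorem 5 for the exponent $p_0$, and set $\Lambda=qB$. By (S1), each block has at least $q$ entries, so $\Lambda$ is at most the number of columns of $A$.

If $v_T=1$, then (4) gives $\rho_{p_0}\le B^{1/p_0}$. If $v_T=0$, then for every $\mu$,

$$\big\|(\mu,\Lambda(b-A\mu))\big\|_{p_0}\ge B^{1/p_0}\max\big\{B^{-1/p_0}\|\mu\|_{p_0},\ q\|A\mu-b\|_\infty\big\}\ge\frac\Gamma2B^{1/p_0}.$$

Now apply Lemma 3, followed by Lemma 2 in the case of DML($p$). The resulting instance obeys the restrictions in Theorem 1. Its values in the two cases lie on opposite sides of two explicit thresholds. The ratio of these thresholds is at least $\Gamma/2$ for REG($p$), $\Gamma^2/4$ for DML($p$), and $\Gamma^2/8$ for COV.

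The instance has $\log N=O(m\log q)=O(m^{\kappa+1})$. Since $(\kappa+1)(1-\varepsilon)<\kappa-1$, we obtain

$$(\log N)^{1-\varepsilon}=O(m^{\kappa-1}),\qquad\log\Gamma\ge m^\kappa-O(m).$$

For large $T$, the ratio of the thresholds therefore exceeds the square of the approximation factor. The output of the approximation algorithm then determines $v_T$.

That algorithm can be simulated in space $(\log N)^{O(1)}=(\log T)^{O(1)}$. Whenever it needs an input bit, we recompute the bit by running the reduction in space $O(m^{\kappa+1})$. Thus circuit evaluation is in polyL. As it is P-complete, $\mathrm P\subseteq\mathrm{polyL}$. ■

We close this section with three remarks. Firstly, the assumption $\mathrm P\not\subseteq\mathrm{polyL}$ is the right one for our notion of a fast parallel algorithm. For example, REG($\infty$) is a linear program and so is solvable in polynomial time. It therefore has a fast parallel constant-factor approximation if and only if $\mathrm P\subseteq\mathrm{polyL}$.

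Secondly, the reduction is deterministic. A bounded-error randomized fast parallel approximation would give an algorithm of the same kind for every problem in P.

Thirdly, for constant factors it suffices to take $q\in[2^{2m},2^{2m+1}]$, so that $N=2^{O(\log^2T)}$. A constant-factor approximation in space $2^{o(\sqrt{\log N})}$ would then evaluate every circuit with $T$ gates in space $T^{o(1)}$.

## 4. Related Work and Discussion

Ying and Li (2012) solved DML-eig by combining smoothing with the Frank–Wolfe method, at the cost of one leading eigenvector per iteration. Theorem 1 shows that, under our assumption, their use of squared distances for similar pairs matters for more than that particular algorithm. Changing the exponent rules out fast parallel approximation, even for $p>2$, where the model remains convex.

Luby and Nisan (1993) and Young (2001) gave width-independent parallel algorithms for positive linear programs. Jain and Yao (2011), Peng et al. (2012) and Allen-Zhu et al. (2016) treated SDPs with a matrix packing constraint, together with their duals. These duals, which include DML-eig, are sometimes also called covering SDPs, but they differ from (3). Jain and Yao (2012) handled a restricted class of mixed programs, and Peng et al. (2012) proposed the general mixed problem for future work.

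Jambulapati et al. (2020) announced an algorithm for general mixed SDPs with a number of iterations polylogarithmic in the dimensions and the width. To our knowledge, its authors later reported an error in the analysis. Our instances have polynomial width, so any such guarantee with deterministic fast parallel iterations would imply $\mathrm P\subseteq\mathrm{polyL}$.

Bubeck et al. (2018), Adil et al. (2019) and Ene and Vladu (2019) reduced $\ell_p$ regression, for various ranges of $p$, to a number of linear systems that is a small power of the number of rows. Linear systems can be solved in NC. Under our assumption, then, no deterministic method can manage with polylogarithmically many rounds of such solves, provided that its other operations are also fast in parallel and its iterates have polynomial bit length. This is so even if each round solves polynomially many systems. Black-box lower bounds for parallel convex optimization, beginning with Nemirovski (1994), are unconditional but do not apply to algorithms that read the input matrix.

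Serna (1991) proved that approximating general linear programs is P-complete, and Trevisan and Xhafa (1998) proved the same for solving positive linear programs exactly. Neither result gives hardness of approximating a norm minimization problem. Indeed, least squares approximates REG($p$) within $N^{|1/2-1/p|}$, so the factor in Theorem 1 cannot be made an arbitrary polynomial unless $\mathrm P\subseteq\mathrm{polyL}$.

The closest technique is that of no-signaling proofs. Kalai et al. (2014) follow, through a computation, the probability that random locations in an encoding of the current layer are answered correctly; see also Paneth and Rothblum (2017). Kalai et al. (2016) used no-signaling proofs to obtain space lower bounds for approximate linear programming with preprocessing, also through quasi-polynomial reductions. Our quantity $\alpha$ is modeled on that argument, and (C1) is local consistency in the style of Sherali and Adams (1990). Those works concern probability distributions, whose nonnegativity a norm bound does not enforce.

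Two features let our argument do without nonnegativity. The gates act reversibly because the memory keeps its history, as in Bennett (1973). Each step can therefore be an approximate equality, which survives cancellation between signed weights. In addition, the views have bounded dimension and change by one hyperplane of one tensor factor at a time, which is what reaches every $p<2$. The format of these views is a finite-field version of the tensor train (Oseledets, 2011).

## 5. Conclusion

Assuming $\mathrm P\not\subseteq\mathrm{polyL}$, we have shown that 2 is the only exponent, among the rational $p\ge1$ and $p=\infty$, for which the metric learning model (1) or $\ell_p$ regression has a fast parallel constant-factor approximation. Under the same assumption, the largest eigenvalue of a convex combination of rank-one positive semi-definite matrices can be approximately minimized in parallel, while the smallest cannot be approximately maximized.

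Two questions remain open. One is whether a reduction of polynomial size exists, which would give these results from $\mathrm P\ne\mathrm{NC}$. The other is whether some polynomial approximation factor is already hard. In our construction both are obstructed by the seed, which takes $\Theta(\log T\log q)$ bits to achieve error $1/q$ per step.

## Appendix A. Size and Space Bounds in Theorem 5

We have $J=O(m)$ and $Q_0=q^{O(1)}$, so $B=q^{O(m)}$. By (S1), each block has $q^{O(1)}$ entries. Hence there are $Bq^{O(1)}$ unknowns and at most $B^2q^{O(1)}$ equations, and each can be named with $O(m\log q)$ bits.

Given $t$ and $\omega$, run Table 1 while maintaining an ordered basis of each space. Store the basis of each left space by its coordinates in the product basis of the relevant $L_{\ell-1}\otimes\mathbb F^2$, and do likewise on the right. Also store the coordinates of the two vectors spanning $K_\ell$. Each round is then a computation with matrices of constant size over $\mathbb F$, and hyperplanes can be enumerated in lexicographic order of their normalized equations. All these matrices together take $O(m\log q)$ bits.

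The entry of a basis vector of a view at a given address is a product of $O(m)$ constant-size matrices, selected by the bits of the address. To decide whether a basis vector of one view lies in another view, and to find its coordinates there, try all $q^{O(1)}$ coefficient vectors and compare the entries at all $2^m$ addresses. The same search finds the coordinates of $e_{a_t}$ and $e_{a'_t}$ in $V^t_J(\omega)$.

Represent an element of $V^*$ by its values on the basis of $V$. The computations above then evaluate the inclusions and restrictions in (C1), the map $\phi$ in (C2), and the condition in (C4). Running through all names of equations and unknowns, and reusing the workspace, writes down $A$ and $b$ in space $O(m\log q)$. ■
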